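# A Sharp Threshold for Learning with Queries under Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features are independent, membership queries allow one to learn majority votes of decision trees, and to learn a single tree agnostically, in polynomial time. How much dependence these guarantees tolerate has remained open. We answer this question for Ising models with maximum degree $\Delta$ and couplings of magnitude at most $\beta$. If $(\Delta-1)\tanh\beta<1$, both problems can be solved in polynomial time on every graph. If $(\Delta-1)\tanh\beta>1$, neither can, under the strong RSA assumption and the hardness of learning juntas from uniform examples. The lower bound holds even when the learner knows the model and needs only a constant advantage over random guessing. The complexity of both problems therefore changes exactly at the tree uniqueness threshold.

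## 1 Introduction

Finding a large Fourier coefficient with queries (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993) is a basic tool of learning theory. It gives polynomial-time algorithms for majority votes of decision trees (Jackson, 1997) and for decision trees with arbitrary label noise (Gopalan et al., 2008). These algorithms rely on orthogonality relations that fail when the features are dependent.

We study both tasks under a standard model of dependence. Fix an integer $\Delta\ge3$ and a rational $\beta>0$. Let $\mathcal I(\Delta,\beta)$ be the family of distributions
$$
\mu(x)\propto\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j+\sum_i\theta_ix_i\Big),\qquad x\in\{\pm1\}^n,
$$
where $([n],E)$ has maximum degree at most $\Delta$, $|J_{ij}|\le\beta$ and $|\theta_i|\le1$.

A *query learner* receives the parameters of $\mu\in\mathcal I(\Delta,\beta)$, a size $s$ and an accuracy $\epsilon$. It may draw examples $(X,f(X))$ with $X\sim\mu$, and it may evaluate the target $f:\{\pm1\}^n\to\{\pm1\}$ anywhere. With probability at least $9/10$, it must output a circuit $\hat f$ that solves the given task.

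- **Task V (votes).** The target is the majority vote of an odd number of decision trees with at most $s$ leaves in total. We require $\mu(\hat f\ne f)\le\epsilon$.
- **Task A (agnostic trees).** The target is arbitrary. We require $\mu(\hat f\ne f)\le\mathrm{opt}_s+\epsilon$, where $\mathrm{opt}_s$ is the least error of a tree with at most $s$ leaves.

For every $\beta$, exhaustive search over low-degree monomials solves both tasks in time $n^{O(\log(s/\epsilon))}$. We ask for which $(\Delta,\beta)$ polynomial time is possible.

### 1.1 Related literature

A single noise-free tree is learnable with queries under every distribution (Bshouty, 1995). For votes and for noisy labels, existing results have three limitations.

**Restricted dependence.** The classical algorithms cover product distributions (Jackson, 1997; Kalai et al., 2009; Feldman, 2012). Heidari and Khardon (2025), who describe the extension beyond products as a longstanding open problem, construct an orthonormal basis and a search procedure for any Bayesian network. They learn trees agnostically when the network is a tree with sufficiently weak edges. They also show that on general networks a single literal can have exponential spectral norm in their basis. Chandrasekaran and Klivans (2025) handle Markov random fields with randomly perturbed external fields, but only for noise-free juntas.

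**Quasi-polynomial running time.** Chandrasekaran et al. (2026) and Feng et al. (2026) obtain low-degree approximations under high-temperature graphical models. They need no queries and cover constant-depth circuits. For trees of polynomial size, however, low-degree regression takes quasi-polynomial time.

**No matching lower bound.** Angluin and Kharitonov (1995) use digital signatures to make queries useless in distribution-free learning, and Feldman (2009) shows that queries do not help distribution-free agnostic learning. Neither result limits the dependence in the hard distribution. Bogdanov et al. (2008) embed circuits in Markov random fields. Risteski and Vuong (2026) use a cryptographic embedding to show that learning to sample is hard just beyond a spectral threshold. For approximate counting, the transition occurs at the tree uniqueness threshold (Weitz, 2006; Sly, 2010; Sly and Sun, 2014; Galanis et al., 2016). We know of no corresponding result for Tasks V and A.

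### 1.2 Our contributions

**Table 1.** Guarantees for agnostic learning of decision trees.

| Method | Distributions | Polynomial time | Matching lower bound |
|---|---|---|---|
| Gopalan et al. (2008) | uniform | Yes | – |
| Heidari and Khardon (2025) | weakly coupled tree networks | Yes | No |
| Low-degree regression | $\mathcal I(\Delta,\beta)$, every $\beta$ | No | – |
| **This paper** | $\mathcal I(\Delta,\beta)$, $(\Delta-1)\tanh\beta<1$ | **Yes** | **Yes (conditional)** |

We locate the boundary for every $\Delta\ge3$.

1. If $(\Delta-1)\tanh\beta<1$, one algorithm solves both tasks in time $\mathrm{poly}(n,s,1/\epsilon)$. The graph and the signs of the couplings are arbitrary.
2. If $(\Delta-1)\tanh\beta>1$, neither task has a polynomial-time algorithm for any fixed $\epsilon<1/2$, under two established hardness assumptions.

The algorithm passes the features through a very noisy channel and searches over products of the resulting prediction residuals. The noise makes the spectral norm in this basis submultiplicative. The lower bound builds, at any temperature beyond the threshold, an Ising model whose typical configurations encode signed messages. It also gives a sampler for this model, which a learning reduction needs in order to supply examples.

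### 1.3 Organization and notation

Section 2 presents the algorithm and Section 3 the lower bound. Section 4 concludes, and the Appendix contains all proofs.

Throughout, $b=\Delta-1$ and $\tau=\tanh\beta$. We write $\chi_T(x)=\prod_{i\in T}x_i$, set $\mathrm{sign}(0)=1$, and let $\mathrm{clip}$ denote projection onto $[-1,1]$. Distances between distributions are in total variation. Constants and degrees of polynomials may depend on $(\Delta,\beta)$. Elementary functions are evaluated to exponentially small error, which we suppress.

## 2 Learning Below the Threshold

In this section $\kappa:=1-b\tau>0$.

### 2.1 A basis of residual products

Set $\gamma=\kappa^2/(96b)$. Let $X\sim\mu$ and $Y_i=X_iN_i$, where the $N_i$ are independent signs with mean $\gamma$, independent of $X$. Define
$$
m_i(y)=\mathbb E[Y_i\mid Y_{<i}=y_{<i}],\qquad
\phi_i(y)=\frac{y_i-m_i(y)}{\sqrt{1-m_i(y)^2}},\qquad
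\phi_S=\prod_{i\in S}\phi_i .
$$
Given $Y_{<i}$, the residual $\phi_i(Y)$ has mean zero and variance one. Hence the $\phi_S$ form an orthonormal basis for the law of $Y$. This is the basis of Heidari and Khardon (2025), applied to $Y$ in place of $X$. For $u=\sum_Sa_S\phi_S$, put
$$
\|u\|=\sum_S2^{|S|}|a_S|.
$$

**Proposition 1.** *For all $u,v:\{\pm1\}^n\to\mathbb R$ and $T\subseteq[n]$,*
$$
\|uv\|\le\|u\|\,\|v\|,\qquad \max_y|u(y)|\le\|u\|,\qquad \|\chi_T\|\le3^{|T|}.
$$

**Remark 2.** *The channel multiplies the correlation between a function of $X$ and $\chi_T$ by exactly $\gamma^{|T|}$. Only sets of logarithmic size matter for decision trees, so this loss is polynomial.*

### 2.2 Learning procedure

Let $r:\{\pm1\}^n\to[-2,2]$ be a function that we can query. For $A\subseteq\{j+1,\dots,n\}$, consider
$$
W_j(A)=\mathbb E\big[r(X)\,r(X')\,\phi_A(Y)\,\phi_A(Y')\big],\tag{1}
$$
where $(X',Y')$ is a conditionally independent copy of $(X,Y)$ given $Y_{\le j}$. This statistic detects whether $r$ correlates with a residual product that ends in $A$. It leads to the following search routine.

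**Proposition 3.** *Let $k\ge1$, $\eta,\delta\in(0,1)$ and $\zeta=\eta(\gamma/3)^k$. With queries to $r$, one can compute in time $\mathrm{poly}(n,1/\zeta,1/\delta)$ a list of circuits $u:\{\pm1\}^n\to[-1,1]$ with the following property. If*
$$
\max_{|T|\le k}|\mathbb E_\mu[r\chi_T]|>\eta,
$$
*then with probability at least $1-\delta$ some $u$ in the list has $|\mathbb E_\mu[ru]|\ge\zeta^2/4$.*

We combine this routine with the boosting scheme of Feldman (2010, 2012). Put $\eta=\epsilon/s$ and $p_0=(1+e^{2\Delta\beta+2})^{-1}$. Let $k$ be the least integer with $2(1-p_0)^k\le\eta$, and let $\alpha=\zeta^2/8$. Start from $g=0$ and repeat the following steps.

1. Run the search on $r=f-g$, and add $\mathrm{sign}(g)$ to the list.
2. Estimate $\mathbb E_\mu[ru]$ to within $\alpha/2$ for every $u$ in the list.
3. If some estimate has magnitude at least $3\alpha/2$, replace $g$ by $\mathrm{clip}(g\pm\alpha u)$, using the sign of that estimate. Otherwise stop and output $\hat f=\mathrm{sign}(g)$.

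### 2.3 Theoretical properties

**Theorem 4.** *If $(\Delta-1)\tanh\beta<1$, this procedure solves Tasks V and A over $\mathcal I(\Delta,\beta)$ in time $\mathrm{poly}(n,s,1/\epsilon)$.*

The procedure draws its own samples from $\mu$, so it needs no random examples. The degree of the polynomial grows as $\kappa\to0$.

## 3 Hardness Above the Threshold

In this section $b\tau>1$.

### 3.1 Embedding circuits in Ising models

We first build a graph that stores one bit and exposes many noisy copies of it.

**Proposition 5.** *There is a constant $m_*\in(0,1)$ with the following property. Given a large $t$ divisible by $8$, a randomized $\mathrm{poly}(t)$-time algorithm outputs a graph of maximum degree $\Delta$ with $t$ distinguished vertices of degree $b$, called terminals. Give this graph couplings $\beta$ and zero fields. With probability $1-o(1)$ over the graph, the terminal spins $X_1,\dots,X_t$ can be coupled with independent signs $Z,\omega_1,\dots,\omega_t$ so that $\mathbb EZ=0$, $\mathbb E\omega_j=m_*$ and*
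$$
\mathbb P\big(\#\{j:X_j\ne Z\omega_j\}>3t^{3/4}\big)\le e^{-\sqrt t}.
$$

As in Sly (2010), the graph consists of trees attached to a random core. We analyze it directly by percolation.

Now consider a circuit of binary AND gates and NOT gates with $L$ wires. Let $\mathcal Z\subseteq\{\pm1\}^L$ be the set of wire assignments of its accepting computations, and suppose $\mathcal Z\ne\emptyset$.

**Proposition 6.** *A randomized polynomial-time algorithm maps the circuit to a model $\mu\in\mathcal I(\Delta,\beta)$ with a separate set of $t$ terminals for each wire. Let $\bar x_a$ be the average of the terminals of wire $a$. With probability $1-o(1)$ as $L\to\infty$, there are distributions $\nu_z$, $z\in\mathcal Z$, and a function $\lambda$ with values in $[e^{-60/L},1]$ on their supports, such that:*

*(a) every $x$ in the support of $\nu_z$ has $z_a\bar x_a\ge3m_*/4$ for all $a$;*

*(b) in polynomial time one can evaluate $\lambda$ and, given $z$, sample from $\nu_z$ to within $2^{-L}$;*

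*(c) if $z$ is uniform on $\mathcal Z$ and $x\sim\nu_z$ is accepted with probability $\lambda(x)$, then the law of an accepted sample is within $2^{-L}$ of $\mu$.*

Thus a source of uniformly random satisfying assignments is enough to sample from $\mu$.

### 3.2 Theoretical properties

A $k$-junta is a function that depends on at most $k$ of its variables. Let $k_d=\lfloor\log d/\log\log d\rfloor$.

**Assumption 7.**

(a) *Strong RSA.* Let $M$ be the product of two distinct random $\ell/2$-bit primes, and let $u$ be uniform in $\mathbb Z_M^*$. Given $(M,u)$, a polynomial-size circuit finds $e>1$ and $w$ with $w^e\equiv u\pmod M$ with probability $o(1)$.

(b) *Juntas.* For every fixed $\epsilon'<1/2$, no $\mathrm{poly}(d)$-time algorithm learns all $k_d$-juntas on $\{\pm1\}^d$ from uniform examples to error $\epsilon'$ with probability $2/3$. Randomized predictors are allowed.

**Remark 8.** *Part (a) is due to Barić and Pfitzmann (1997). Part (b) goes back to Blum et al. (1993). The fastest known algorithms for $k$-juntas take time $d^{\Omega(k)}$ (Valiant, 2015). Some assumption is unavoidable, since both tasks are easy if $\mathsf P=\mathsf{NP}$.*

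**Theorem 9.** *Suppose that $(\Delta-1)\tanh\beta>1$ and Assumption 7 holds. For every fixed $\epsilon<1/2$, no query learner solves Task V or Task A over $\mathcal I(\Delta,\beta)$ in time $\mathrm{poly}(n,s)$. For Task A this remains true when $f$ is within $o(1)$ of an $O(\log n)$-junta.*

The reduction loses only $o(1)$ in error. If Assumption 7(b) is granted for a single $\epsilon'$, the theorem therefore still holds for all $\epsilon<\epsilon'$.

## 4 Conclusion

Under Assumption 7, the polynomial-time learnability of tree votes and of noisy trees ends at the tree uniqueness threshold. For votes, this transition occurs without any label noise. Our results do not cover the critical case $(\Delta-1)\tanh\beta=1$. The hard models also use couplings of both signs, so the complexity of low-temperature ferromagnets remains open.

## Appendix A. Proofs for Section 2

### A.1 The tree recursion

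We use the self-avoiding walk tree (Weitz, 2006; see Zhang et al., 2011, for general Ising models).

> For each vertex $i$ of a graph of maximum degree $\Delta$ there is a finite rooted tree, depending only on the graph and $i$, whose vertices and edges are labelled by those of the graph. Some leaves are pinned to $\pm1$. The root has at most $\Delta$ children, and every other vertex has at most $b$. For any couplings and fields, $\mathbb EX_i$ equals the mean root spin of the tree model that copies these parameters. The first $j$ levels can be built in time $\mathrm{poly}(n)\Delta^{O(j)}$.

On a tree, the mean root spin is $\tanh H_{\rm root}$, where
$$
H_v=\theta_v+\sum_{c\text{ child of }v}G_{J_{vc}}(H_c),\qquad G_J(H)=\operatorname{artanh}(\tanh J\tanh H).\tag{2}
$$
A pinned child contributes the constant $\pm J_{vc}$. On the real line, $|G_J|\le\beta$ and $|G_J'|\le\tau$.

Dropping the contributions from depth $j$ changes $H_{\rm root}$ by at most $\Delta\beta(b\tau)^{j-1}$. So, for arbitrary fields, $\mathbb EX_i$ can be computed to accuracy $\xi$ in time $\mathrm{poly}(n,1/\xi)$. Conditioning on some spins deletes their vertices and shifts the neighbouring fields. By drawing one spin at a time, we can therefore also sample to within $\xi$ in time $\mathrm{poly}(n,1/\xi)$.

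Given $Y_{\le j}=y_{\le j}$, the law of $X$ is the Ising model in which $\theta_l$ is replaced by
$$
\theta_l+y_l\operatorname{artanh}\gamma\qquad(l\le j).\tag{3}
$$
Also $m_i(y)=\gamma\,\mathbb E[X_i\mid Y_{<i}=y_{<i}]$. Hence we can evaluate each $\phi_i$, and sample the variables in (1), to any inverse-polynomial accuracy in polynomial time.

### A.2 Proof of Proposition 1

Let $\mathcal A_i$ be the algebra of functions of $y_1,\dots,y_i$. It is spanned by $\{\phi_S:S\subseteq[i]\}$. We prove by induction that the norm is submultiplicative on $\mathcal A_i$ and that $\|y_l\|\le3$ for $l\le i$. The case $i=0$ is trivial.

Submultiplicativity implies $|u(y)|\le\|u\|$. Indeed, norms on a finite-dimensional space are equivalent, so $|u(y)|^j\le C\|u^j\|\le C\|u\|^j$ for all $j$. Assume the claim for $i-1$. We may then substitute small elements of $\mathcal A_{i-1}$ into power series and bound the result term by term.

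*Step 1: one edge.* We have $G_J'(H)=\frac12[\tanh(H+J)-\tanh(H-J)]$, and $|\tanh|\le1$ on the strip $|\mathrm{Im}\,H|\le1/2$. By Cauchy's estimate, the $j$th Taylor coefficient of $G_J$ at a real point has magnitude at most $2^{j-1}/j$. Put $\rho=\kappa/(8b)\le1/16$. For real $H$ and $u\in\mathcal A_{i-1}$ with $\|u\|\le\rho$,
$$
\|G_J(H+u)-G_J(H)\|\le\tau\rho+\sum_{j\ge2}2^{j-2}\rho^j\le(\tau+2\rho)\rho.\tag{4}
$$

*Step 2: the conditional mean.* Run (2) on the tree of vertex $i$, using the fields (3) for $l<i$. This gives elements $H_v\in\mathcal A_{i-1}$. Let $H_v^0\in\mathbb R$ be the values for the original fields.

Each field changes by an element of norm at most $3\operatorname{artanh}\gamma\le6\gamma=\kappa\rho/2$. Working upward from the leaves and using (4), every unpinned non-root vertex satisfies
$$
\|H_v-H_v^0\|\le\frac{\kappa\rho}2+b(\tau+2\rho)\rho=\Big(1-\frac\kappa4\Big)\rho\le\rho .
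$$
The root may have one more child, so $\|H_{\rm root}-H^0_{\rm root}\|\le2\rho\le1/8$. The $j$th Taylor coefficient of $\tanh$ at a real point has magnitude at most $2^j$. Hence $\|\tanh H_{\rm root}\|\le\sum_{j\ge0}4^{-j}<2$, and $\|m_i\|\le2\gamma\le1/96$.

*Step 3: extension to $\mathcal A_i$.* Let $\sigma_i=(1-m_i^2)^{1/2}$. The binomial series gives $\|\sigma_i^{\pm1}\|\le(1-\|m_i\|^2)^{-1}\le1.01$. From $y_i=m_i+\sigma_i\phi_i$ and $y_i^2=1$ we obtain
$$
\phi_i^2=1+q_i\phi_i,\qquad q_i=-2m_i/\sigma_i,\qquad\|q_i\|\le1 .
$$
Each $u\in\mathcal A_i$ can be written as $u_0+u_1\phi_i$ with $u_0,u_1\in\mathcal A_{i-1}$, and $\|u\|=\|u_0\|+2\|u_1\|$. Since
$$
uv=(u_0v_0+u_1v_1)+(u_0v_1+u_1v_0+q_iu_1v_1)\phi_i,
$$
we have
$$
\|uv\|\le\|u_0\|\|v_0\|+2\|u_0\|\|v_1\|+2\|u_1\|\|v_0\|+3\|u_1\|\|v_1\|\le\|u\|\|v\|.
$$
Finally, $\|y_i\|=\|m_i\|+2\|\sigma_i\|\le3$. This completes the induction, and $\|\chi_T\|\le3^{|T|}$ follows. ∎

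### A.3 Proof of Proposition 3

Let $c_S=\mathbb E[r(X)\phi_S(Y)]$. These are the coefficients of $\mathbb E[r(X)\mid Y]$, so $\sum_Sc_S^2\le4$.

Suppose $|T|\le k$ and $|\mathbb E_\mu[r\chi_T]|>\eta$. Expanding $\chi_T(Y)$ in the basis and applying Proposition 1 gives
$$
\eta\gamma^k\le|\mathbb E[r(X)\chi_T(Y)]|\le3^k\max_S2^{-|S|}|c_S|.
$$
Thus some $S^*$ has $|c_{S^*}|\ge2^{|S^*|}\zeta$. In particular, $|c_{S^*}|\ge\zeta$ and $2^{|S^*|}\le2/\zeta$. From now on we consider only sets $A$ with $2^{|A|}\le2/\zeta$. For these, $|\phi_A|\le2/\zeta$.

We find $S^*$ by the search of Kushilevitz and Mansour (1993), in the order used by Heidari and Khardon (2025). Parseval's identity on $\mathcal A_j$ gives
$$
W_j(A)=\mathbb E\big[\big(\mathbb E[r(X)\phi_A(Y)\mid Y_{\le j}]\big)^2\big]=\sum_{B\subseteq[j]}c_{A\cup B}^2 .
$$
Start with $A=\emptyset$ at level $n$. For each set $A$ kept at level $j$, estimate $W_{j-1}(A)$ and $W_{j-1}(A\cup\{j\})$ to within $\zeta^2/4$. Keep the sets whose estimate is at least $3\zeta^2/4$.

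If the estimates are accurate, at most $8/\zeta^2$ sets survive at each level, and $S^*$ survives at level $0$. The variable in (1) is bounded by $16/\zeta^2$. By Hoeffding's inequality and Section A.1, polynomial time suffices to make all estimates accurate with probability $1-\delta/2$. We abort if a level has too many sets.

For each final set $S$, define
$$
u_S(x)=\frac\zeta2\,\mathbb E_N[\phi_S(x_1N_1,\dots,x_nN_n)]\in[-1,1].
$$
Then $\mathbb E_\mu[ru_S]=\zeta c_S/2$. Replace the expectation by an average over polynomially many stored draws of $N$, evaluate $\phi_S$ as in Section A.1, and clip. By Hoeffding's inequality and a union bound over $S$ and the $2^n$ inputs, all the resulting circuits $\hat u_S$ are uniformly within $\zeta^2/8$ of $u_S$ with probability $1-\delta/2$. On this event,
$$
|\mathbb E_\mu[r\hat u_{S^*}]|\ge\zeta^2/2-\zeta^2/4=\zeta^2/4.\qquad∎
$$

### A.4 Proof of Theorem 4

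Since $k=O(\log(2/\eta))$, both $1/\zeta$ and $1/\alpha$ are polynomial in $s/\epsilon$. Allow at most $1+\lceil\alpha^{-2}\rceil$ rounds. Choose the failure probabilities so that all searches and estimates succeed with probability at least $9/10$, and work on this event.

An update uses a function $\pm u$ whose correlation with $r=f-g$ is at least $\alpha$. Clipping cannot increase the distance to $f$. So each update lowers $\mathbb E_\mu(f-g)^2$ by at least $2\alpha^2-\alpha^2=\alpha^2$. This quantity starts at $1$, so the procedure stops within the allowed number of rounds. We evaluate $g$ by replaying the updates in order, which takes polynomial time.

At termination, every listed function has correlation of magnitude less than $2\alpha=\zeta^2/4$ with $r$. By Proposition 3,
$$
|\mathbb E_\mu[r\chi_T]|\le\eta\quad(|T|\le k),\qquad|\mathbb E_\mu[r\hat f]|\le\eta .
$$
The indicator of a leaf of depth at most $k$ is an average of signed monomials of degree at most $k$. Its correlation with $r$ therefore has magnitude at most $\eta$. Each spin takes each value with conditional probability at least $p_0$, so a deeper leaf has probability at most $(1-p_0)^k$. Since $|r|\le2$, the same bound holds for such a leaf. Thus any sum $p$ of trees with at most $s$ leaves in total satisfies
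$$
|\mathbb E_\mu[rp]|\le s\eta=\epsilon.
$$

In Task V, $f=\mathrm{sign}(p)$ for such a sum, and $|p|\ge1$. Since $r$ is zero or has the sign of $f$,
$$
\mu(\hat f\ne f)\le\mathbb E_\mu|r|\le\mathbb E_\mu[rp]\le\epsilon.
$$

In Task A, let $D$ be an optimal tree. Then
$$
\mathbb E_\mu[fD]\le\mathbb E_\mu[gD]+\epsilon\le\mathbb E_\mu[g\hat f]+\epsilon\le\mathbb E_\mu[f\hat f]+2\epsilon,
$$
which gives $\mu(\hat f\ne f)\le\mathrm{opt}_s+\epsilon$. ∎

## Appendix B. Proofs for Section 3

The random-cluster measure of a graph gives a set $O$ of open edges weight proportional to $(e^{2\beta}-1)^{|O|}2^{\#\text{clusters}}$. To *wire* a set of vertices is to identify them. We use four facts. The first three are in Grimmett (2006, Chapters 1, 3 and 4), and the last is due to Guo and Jerrum (2018).

- **(F1)** Giving the clusters independent uniform spins yields the zero-field Ising model with couplings $\beta$. If $W$ is wired, the probability that $v$ is connected to $W$ equals the mean of $x_v$ when $W$ is pinned to $+1$.
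- **(F2)** Under any wiring, the measure stochastically dominates independent bond percolation with parameter $\tau$.
- **(F3)** Given the edges outside a subgraph, the edges inside follow the random-cluster measure with the induced wiring. More wiring can only raise the probability of an increasing event.
- **(F4)** The measure can be sampled to within $\xi$ in time polynomial in the size of the graph and $\log(1/\xi)$.

### B.1 Proof of Proposition 5

Let $h=\lceil C\log t\rceil$, where $C$ is a large constant, so that in particular $b^h\ge t$. Take $t$ complete $b$-ary trees of height $2h$. Their roots are the terminals, and they have $n_0=tb^{2h}$ leaves in total. Add $An_0$ core vertices, where the integer constant $A$ satisfies
$$
b\tau(1-1/A)>1+1/A.\tag{5}
$$
Give each core vertex $\Delta$ half-edges and each leaf one. Match all half-edges uniformly at random, delete loops and merge parallel edges. We call the resulting edges *outer*. The positive constants $c_1,c_2$ below do not depend on $C$.

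*Step 1: a large cluster.* We explore the matching together with independent percolation of parameter $\tau$ on the outer edges. One step is as follows.

- If no half-edge is active, *restart*: choose an untouched core vertex and activate its half-edges.
- Reveal the partner of an active half-edge, and deactivate both.
- If the partner belongs to an untouched vertex, reveal the state of the edge. If the edge is open and that vertex is in the core, activate its other $b$ half-edges.

A vertex becomes *touched* when it is chosen at a restart or one of its half-edges is paired. An edge to an untouched vertex has not been examined before, so it is open with conditional probability $\tau$. Between restarts, all active half-edges belong to one open cluster.

Run $n_0/4$ steps. At most $n_0/2$ vertices are touched. At each step, the partner therefore lies in an untouched core vertex with conditional probability at least
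$$
\frac{\Delta(A-1/2)}{\Delta A+1}\ge1-\frac1A,
$$
and in an untouched leaf with conditional probability at least $1/(2\Delta A+2)$.

Let $U$ be the event that the partner lies in an untouched core vertex. The number of active half-edges changes by at least
$$
b\,\mathbf 1\{U\text{ and the edge is open}\}-1-\mathbf 1\{U^c\}.
$$
By (5), this bounded variable has conditional mean at least a positive constant. By Azuma's inequality and a union bound, with probability $1-e^{-\Omega(n_0)}$ there is no restart after step $n_0/8$.

Each later step attaches a new leaf by an open edge with conditional probability at least $\tau/(2\Delta A+2)$. By Azuma's inequality again, with probability $1-e^{-\Omega(n_0)}$ some cluster contains at least $c_1n_0$ leaves.

*Step 2: the cluster meets every subtree.* Let $\mathcal E$ be the event that some outer cluster contains at least $c_1b^h/2$ leaves of every subtree of height $h$.

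Take a cluster with the most leaves, breaking ties at random. By symmetry, its leaf set is uniformly distributed given its size. If that size is at least $c_1n_0$, Hoeffding's inequality for sampling without replacement bounds the failure probability for one subtree by $\exp(-c_1^2b^h/2)$. There are $tb^h$ subtrees and $b^h\ge t$, so $\mathcal E$ has probability $1-e^{-\Omega(t)}$.

By Markov's inequality, with probability $1-o(1)$ the matching is such that $\mathcal E$ has percolation probability $1-e^{-\Omega(t)}$. Fix such a matching. Since $\mathcal E$ is increasing, (F2) gives the same bound under the random-cluster measure of the whole graph.

*Step 3: the roots.* Condition on an outer configuration in $\mathcal E$, and let $W$ be the leaf set of a cluster that witnesses it. Let $I_j$ be the event that root $j$ is connected to $W$ inside its tree. Let $I_j'\supseteq I_j$ be the event that it is connected to some leaf inside its tree.

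Condition also on the edges of all other trees. By (F3) and (F1):

- $\mathbb P(I_j\mid\cdot)$ is at least the mean root spin when the leaves in $W$ are pinned to $+1$ and the others are free;
- $\mathbb P(I_j'\mid\cdot)$ is at most the mean root spin when all leaves are pinned to $+1$.

Consider percolation on a subtree of height $h$, and let $V$ count the leaves in $W$ that its root reaches. Then
$$
\mathbb EV\ge\frac{c_1}2(b\tau)^h,\qquad
\mathbb EV^2\le\sum_{i=0}^h(b\tau)^{h+i}\le\frac{(b\tau)^{2h}}{1-(b\tau)^{-1}} .
$$
Hence $\mathbb P(V>0)\ge c_2$. By (F2) and (F1), the effective field (2) of every vertex at height $h$ is at least $\operatorname{artanh}c_2$.

Let $\Phi=bG_\beta$. By monotonicity of (2), both conditional probabilities lie between
$$
\tanh\Phi^{\circ h}(\operatorname{artanh}c_2)\quad\text{and}\quad\tanh\Phi^{\circ2h}(\infty).
$$
On $[0,\infty)$, the map $\Phi$ is bounded, increasing and strictly concave, with $\Phi(0)=0$ and $\Phi'(0)=b\tau>1$. It therefore has a unique positive fixed point $H_*$. Moreover $\Phi'(H_*)<1$, and the iterates from any positive start converge to $H_*$ geometrically. Put $m_*=\tanh H_*$. For large $C$, both conditional probabilities are within $t^{-1/4}$ of $m_*$.

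*Step 4: the coupling.* Generate the trees in order. Let $p_j\le p_j'$ be the probabilities of $I_j$ and $I_j'$ given the outer edges and the earlier trees. By averaging over the later trees, both are within $t^{-1/4}$ of $m_*$. Use independent uniform variables $U_j\in[0,1]$ to arrange that $I_j=\{U_j\le p_j\}$ and $I_j'=\{U_j\le p_j'\}$.

Let $Z,\omega_1',\dots,\omega_t'$ be independent uniform signs. In (F1), give the cluster of $W$ the spin $Z$. If $I_j'$ fails, the cluster of root $j$ is confined to its own tree and contains no leaf, and we give it the spin $Z\omega_j'$. Set $\omega_j=1$ if $U_j\le m_*$, and $\omega_j=\omega_j'$ otherwise. Off $\mathcal E$, draw $(Z,\omega)$ independently of the spins.

The signs $Z,\omega_1,\dots,\omega_t$ have the required law. On $\mathcal E$, a mismatch $X_j\ne Z\omega_j$ requires $|U_j-m_*|\le t^{-1/4}$. By Hoeffding's inequality, more than $3t^{3/4}$ indices satisfy this with probability at most $e^{-2\sqrt t}$. Adding $\mathbb P(\mathcal E^c)=e^{-\Omega(t)}$ completes the proof. ∎

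### B.2 Proof of Proposition 6

*A quadratic penalty.* Write the wire values in $\{0,1\}$ for the moment. Charge

- $uv-2(u+v)w+3w$ for a gate $w=u\wedge v$,
- $1-u-w+2uw$ for a gate $w=\neg u$,
- $1-w$ for the output wire $w$.

Each charge is $0$ if its constraint holds and at least $1$ otherwise. In $\pm1$ variables their sum is
$$
P(z)=P_0+\sum_aP_az_a+\sum_{a<c}P_{ac}z_az_c .
$$
It vanishes on $\mathcal Z$ and is at least $1$ elsewhere. Its coefficients have absolute sum at most $10L$.

*The model.* Let $t=8L^{20}$. Take one copy of the graph of Proposition 5 for each wire, and let $\mu_0$ be the product of their Ising measures. Index the terminals of copy $a$ as $x_{a,c,j}$, with $c\in[L]$ and $j\in[t/L]$. Define
$$
A_a(x)=\frac{\bar x_a}{m_*},\qquad A_{ac}(x)=\frac L{m_*^2t}\sum_jx_{a,c,j}\,x_{c,a,j}\quad(a<c),
$$
$$
\tilde P=P_0+\sum_aP_aA_a+\sum_{a<c}P_{ac}A_{ac},\qquad\mu\propto\mu_0\,e^{-3L\tilde P}.
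$$
Each terminal receives at most one new edge, and the new couplings and fields are $o(1)$. Hence $\mu\in\mathcal I(\Delta,\beta)$ for large $L$.

*Concentration.* For $z\in\{\pm1\}^L$, define the disjoint sets
$$
\mathcal G_z=\big\{x:\ |A_a(x)-z_a|\le L^{-3}\text{ for all }a,\ \ |A_{ac}(x)-z_az_c|\le L^{-3}\text{ for all }a<c\big\}.
$$
Apply the coupling of Proposition 5 independently to each copy, obtaining signs $Z_1,\dots,Z_L$. Except with probability $Le^{-\sqrt t}$, replacing the terminals by their coupled values changes each statistic by $O(Lt^{-1/4})=O(L^{-4})$. By Hoeffding's inequality, the coupled statistics are within $L^{-3}/2$ of $Z_a$ and $Z_aZ_c$, except with probability $e^{-\Omega(L^{13})}$. Therefore
$$
\pi:=1-\mu_0\Big(\bigcup_z\mathcal G_z\Big)\le e^{-L^{10}}.
$$
Flipping all spins of a copy preserves $\mu_0$, and these flips permute the sets $\mathcal G_z$ transitively. So $\mu_0(\mathcal G_z)=2^{-L}(1-\pi)$ for every $z$.

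*The valid configurations dominate.* On $\mathcal G_z$ we have $3L|\tilde P-P(z)|\le30/L$. Everywhere we have $3L|\tilde P|\le30L^2/m_*^2$.

Let $\mathcal G=\bigcup_{z\in\mathcal Z}\mathcal G_z$. Under the unnormalized measure $\mu_0e^{-3L\tilde P}$, the set $\mathcal G$ has mass at least $2^{-L-1}$. Its complement has mass at most
$$
e^{-3L+30/L}+\pi e^{30L^2/m_*^2}\le2e^{-3L}.
$$
Hence $\mu(\mathcal G)\ge1-2^{-L}$ for large $L$.

*Sampling.* Put $\nu_z=\mu_0(\cdot\mid\mathcal G_z)$ and $\lambda=\exp(-3L\tilde P-30/L)$. Part (a) and the range of $\lambda$ follow from the definition of $\mathcal G_z$.

For (b), draw $x$ from $\mu_0$ using (F4) and (F1). Except with probability $\pi$ plus the sampling error, $x$ lies in some $\mathcal G_{z'}$. Flip the copies on which $z'$ and $z$ differ.

For (c), the sets $\mathcal G_z$ have equal $\mu_0$-mass, so the proposal has law $\mu_0(\cdot\mid\mathcal G)$. An accepted sample therefore has law $\mu(\cdot\mid\mathcal G)$. ∎

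### B.3 Proof of Theorem 9

Suppose that a polynomial-time learner solves one of the two tasks with accuracy $\epsilon$. We use it to learn an unknown $k$-junta $F:\{\pm1\}^d\to\{\pm1\}$ from uniform examples, where $k=k_d$. As in Angluin and Kharitonov (1995), signatures make the queries uninformative. Ours are the RSA roots of Barić and Pfitzmann (1997) and Gennaro et al. (1999).

*Step 1: the distribution.* Let $\ell=4d$. Split $[2^\ell,2^{\ell+1})$ into $2^d$ equal intervals indexed by $\{\pm1\}^d$. Let $v(e)$ be the index of the interval containing $e$; it consists of $d$ of the bits of $e$.

By Ingham (1937), the interval $[x,x+y]$ contains $(1+o(1))y/\log x$ primes, uniformly for $x^{2/3}\le y\le x$. All our intervals therefore contain the same number of primes up to a factor $1+o(1)$, and the primes have density $\Theta(1/d)$ in each.

Generate an RSA modulus $M<2^\ell$ together with its factors, and choose $R$ uniformly in $\mathbb Z_M^*$. Build a circuit with $L$ wires, $d\le L\le\mathrm{poly}(d)$, that accepts $(e,w)$ exactly when
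$$
e\in[2^\ell,2^{\ell+1})\text{ is prime},\qquad0\le w<M,\qquad w^e\equiv R\pmod M .
$$
Every such prime exceeds $|\mathbb Z_M^*|$, so it has exactly one valid $w$. Thus $\mathcal Z$ is in bijection with these primes, and we write $e(z)$ for the prime encoded by $z$. Let $\mu$ be the model of Proposition 6.

*Step 2: the target.* Choose $K_1=\lceil64m_*^{-2}\log L\rceil$ independent uniform indices in $[t]$, which we call the *readout*. Let $B_a(x)$ be the average of the terminals of wire $a$ at these indices, and put $\hat z_a(x)=\mathrm{sign}\,B_a(x)$. An *alarm* is any of the following events:

- $|B_a(x)|<m_*/2$ for a given wire $a$;
- $\hat z(x)$ violates a given gate;
- the output wire of $\hat z(x)$ is false.

There are at most $2L+1$ alarms, and each depends on at most $3K_1=O(\log d)$ spins. If none occurs, then $\hat z(x)\in\mathcal Z$. Define
$$
f(x)=\begin{cases}1,&\text{if some alarm occurs},\\ F\big(v(e(\hat z(x)))\big),&\text{otherwise}.\end{cases}\tag{6}
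$$
Fix $z\in\mathcal Z$ and $x$ in the support of $\nu_z$. Proposition 6(a) and Hoeffding's inequality give
$$
\mathbb P_{\rm readout}\big(\text{an alarm occurs or }\hat z(x)\ne z\big)\le Le^{-K_1m_*^2/32}\le1/L.\tag{7}
$$

*Step 3: the target is a small vote.* Let $K_2$ be the least odd integer with $K_2\ge16m_*^{-2}\log k$. Form a random *voter* as follows. For each wire that carries a relevant variable of $F$, sample $K_2$ of its readout terminals with replacement and take their majority. Then apply $F$ to these majorities. A voter depends on at most $kK_2=O(\log d)$ spins, so it is a tree of polynomial size.

If $x$ raises no alarm, each majority differs from $\hat z_a(x)$ with probability at most $e^{-K_2m_*^2/8}\le k^{-2}$. So the voter differs from $f(x)$ with probability at most $1/k$. This has two consequences.

First, some voter has error at most $1/k+\mu(\text{alarm})$ with respect to $f$.

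Second, on alarm-free inputs, both $f$ and all voters are determined by at most $kK_1$ fixed spins. By Hoeffding's inequality and a union bound, there is an odd number $Q=O(kK_1)$ of voters whose majority equals $f$ on every alarm-free input.

For each alarm, add $(Q+1)/2$ copies of each of two trees: the constant $+1$, and the tree that outputs $+1$ if the alarm occurs and $-1$ otherwise. These trees contribute $Q+1$ to the vote if the alarm occurs, and $0$ if it does not. The resulting vote equals $f$ everywhere and has size at most $s$, for a fixed $s=\mathrm{poly}(d)$.

*Step 4: simulating the learner.* Let $q=\mathrm{poly}(d)$, with $q\ge d$, bound the learner's running time. We first prepare $2q$ labelled primes. Take an example $(v,F(v))$, choose a uniform integer in the interval of $v$, and keep it if it is prime. The kept values $e_1,\dots,e_{2q}$ are independent uniform primes, and their labels $F(v(e_j))$ are known.

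Using the factors of $M$, compute the corresponding assignments in $\mathcal Z$. Run one trial of Proposition 6(c) on each. With probability $1-o(1)$, at least $q$ trials are accepted. The joint law of the first $q$ accepted samples is within $o(1)$ of $\mu^{\otimes q}$.

Run the learner on $\mu$ with these samples. Label each example and each query $x$ by the following rule.

- If $x$ raises an alarm, answer $1$.
- Otherwise, if $e(\hat z(x))$ is one of the $e_j$, answer with its known label.
- Otherwise, stop and declare a *forgery*.

Until a forgery occurs, all answers agree with (6).

*Step 5: forgeries are rare.* We claim that a forgery has probability $o(1)$, uniformly in $F$. Consider a polynomial-size circuit with $F$ built in, which receives a strong RSA challenge $(M,u)$. It draws the primes first and sets
$$
\Pi=\prod_je_j,\qquad R=u^\Pi,\qquad w_j=u^{\Pi/e_j}\pmod M .
$$
Since $\Pi$ is coprime to $|\mathbb Z_M^*|$, the element $R$ is uniform and independent of the primes. Also $w_j$ is the valid root for $e_j$. So the circuit can reproduce Step 4 exactly, without the factors of $M$.

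A forgery yields a prime $e\nmid\Pi$ and a unit $w$ with $w^e\equiv u^\Pi$. Choose integers $i,j$ with $ie+j\Pi=1$. Then $(u^iw^j)^e\equiv u$, which solves the challenge. The claim follows from Assumption 7(a).

Hence, with probability $9/10-o(1)$, the simulation returns a circuit $\hat f$ that meets the learner's guarantee for $(\mu,f)$.

*Step 6: predicting the junta.* Given a new $v$, choose a uniform prime in its interval and compute the corresponding $z\in\mathcal Z$ using the factors of $M$. Draw $x\sim\nu_z$ and predict $\hat f(x)$.

If $v$ is uniform, Step 1 shows that the law of $z$ is within $o(1)$ of uniform on $\mathcal Z$. Since $\lambda=1-o(1)$, Proposition 6(c) shows that the law of $x$ is within $o(1)$ of $\mu$.

By (7) and Markov's inequality, with probability at least $1-L^{-1/2}$ the readout is such that $x$ raises an alarm or is misread with probability at most $L^{-1/2}$. For such a readout, $f(x)=F(v)$ with probability $1-o(1)$, and $\mu(\text{alarm})=o(1)$. By Step 3, $f$ is then within $o(1)$ of an $O(\log n)$-junta, and $\mathrm{opt}_s=o(1)$.

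For either task, the predictor therefore has error at most $\epsilon+o(1)$ with probability $9/10-o(1)$. Cutting off the searches for primes after polynomially many attempts changes these bounds by $o(1)$, and the whole reduction then runs in time $\mathrm{poly}(d)$. This contradicts Assumption 7(b) for any $\epsilon'\in(\epsilon,1/2)$. ∎
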